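# A REGULARITY THEOREM FOR STRONGLY SOLVABLE FEEDBACK IN A CLASS OF PLANAR CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $dX=dW+\sum_i\theta_i(t,X)\,dB^i$, driven by independent planar Brownian motions. Here $\theta$ is an arbitrary Borel unit vector which separates nearby points at least linearly. We show that the existence of a strong solution forces regularity on $\theta(t,\cdot)$ for almost every $t$. The points where its oscillation, in an integral sense, is at least $r^h$ at all small scales $r$ form a set of dimension at most $1+h$. Moreover, $\psi(\theta(t,\cdot))$ is constant whenever $\psi$ is Hölder continuous of order greater than one on the range of $\theta$. This yields uniformly elliptic control problems in which Markov controls with strong solutions do no better than controls which ignore the state. The action set can be two points, or an interval on which the coefficients are Hölder continuous of any prescribed order below one.

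## 1. Introduction

A controller watches a particle move in the plane and may turn a dial at any time. Dynamic programming advises her to set the dial according to the present time and position. Such a rule defines a control adapted to the driving noise only if the closed-loop equation has a strong solution. Which rules have this property, and can one of them always be chosen nearly optimal?

The question is prompted by the verification theorem of Brekke and Øksendal [BØ]. Their controls and intervention times are adapted to the Brownian filtration, but their Markov controls need only give a unique weak solution. They restrict attention to Markov controls on the ground that in general no performance is lost.

We prove a *necessary* condition for strong solvability in a class of planar equations with constant covariance (Theorem 2.2). It applies to every Borel coefficient satisfying the separation condition (2.2), with arbitrary dependence on time. It is a partial converse to Itô's existence theorem, with the same critical exponent one. It implies that Markov controls with strong solutions can lose the entire benefit of observing the state, even when the action set is convex (Corollary 2.3).

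Krylov [K, Ch. 5] constructs nearly optimal Markov controls with strong solutions under additional hypotheses, notably a convex action set and Lipschitz dependence on the action. Our example shows that Lipschitz cannot be replaced by Hölder there. Cox and Robinson [CR] exhibit an optimal feedback without a strong solution. They leave open whether the feedback value equals the adapted value in their model, which is different from ours.

In dimension one, strong solutions exist for coefficients of Hölder order $1/2$ [YW], and even for certain coefficients with jumps [N], [P]. Barlow [B] gives rougher counterexamples. For sufficient conditions of Sobolev type in higher dimensions see [CJ], [BK], and for recent counterexamples based on singular drifts see [HR], [LZ]. These works give sufficient conditions or particular examples, whereas we must exclude all rough feedbacks at once.

The use of two conditionally independent solutions is in the spirit of [VK] and [LR]. The new ingredient is a trace inequality on the diagonal, proved in Sections 3 and 4.

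## 2. Markov controls and strong solutions

Let $W,B^1,\dots,B^k$ be independent planar Brownian motions, with completed filtration $\mathcal F_t$. Let $\theta:[0,T]\times\mathbf R^2\to\mathbf R^k$ be Borel, with $|\theta|=1$, and consider

$$dX_t=dW_t+\sum_{i=1}^k\theta_i(t,X_t)\,dB^i_t,\qquad X_0=x_0. \tag{2.1}$$

By Lévy's theorem every solution is a Brownian motion with generator $\Delta$. A weak solution always exists: take independent Brownian motions $W,\beta,B'$, and put $X=x_0+W+\beta$ and $dB=\theta\,d\beta+(I-\theta\theta^T)dB'$.

We assume that for some $c>0$

$$|\theta(t,x)-\theta(t,y)|\ge c|x-y|\quad\text{whenever } |x-y|\le c. \tag{2.2}$$

Let $S\subset\mathbf R^2$ be a domain containing $x_0$. A *strong solution in $S$* is a continuous $\mathcal F_t$-adapted process which satisfies (2.1) up to $\tau\wedge T$, where $\tau$ is its exit time from $S$.

**DEFINITION 2.1.** Let $0<h<1$. A bounded Borel map $g:\mathbf R^2\to\mathbf R^k$ is *$h$-rough at $x$* if, for all sufficiently small $r$,

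$$\inf_{\alpha\in\mathbf R^k}\Big(\frac1{\pi r^2}\int_{|y-x|<r}|g(y)-\alpha|^{1/2}dy\Big)^2\ge r^h .$$

**THEOREM 2.2 (Strong solvability forces regularity).** *Assume (2.2), and suppose that (2.1) has a strong solution in $S$. Then the following hold for almost every $t\in[0,T]$.*

*a) For every $h\in(0,1)$, the set of points of $S$ at which $\theta(t,\cdot)$ is $h$-rough has Hausdorff dimension at most $1+h$.*

*b) Let $\psi$ be a real function on the range of $\theta$ such that $|\psi(\alpha)-\psi(\alpha')|^\gamma\le C|\alpha-\alpha'|$ for some $C$ and some $\gamma\in(0,1)$. Then $\psi(\theta(t,\cdot))$ is a.e. constant on $S$.*

We now describe the control problem. Fix $\gamma\in(1/2,1)$. A Koch arc, placed on the unit sphere of $\mathbf R^3$ by a bi-Lipschitz map, gives a curve $\Upsilon$ on $[0,1]$ with $|\Upsilon(\alpha)-\Upsilon(\alpha')|$ comparable to $|\alpha-\alpha'|^\gamma$. Let $U=[0,1]$ or $U=\{0,1\}$, and put

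$$\sigma(x,\alpha)=3^{-1/2}\big(\Upsilon(\alpha),\cos x_1,\sin x_1,\cos x_2,\sin x_2\big),$$

$$dX_t=dW_t+\sum_{i=1}^7\sigma_i(X_t,u_t)\,dB_t^i,\qquad X_0=0 .$$

The performance is $J^u=E\int_0^Tf(X_t,u_t)\,dt$, with $f$ bounded and continuous. Let $\Phi$ be its supremum over $\mathcal F_t$-progressive $U$-valued controls. Let $\Phi_M$ be its supremum over Borel Markov controls $u(t,X_t)$ whose closed-loop equation has a strong solution. Write $\xi_t=\sqrt2\,W_t$.

**COROLLARY 2.3.** *Every Markov control with a strong solution agrees a.e. with a function of $t$ alone, and*

$$\Phi_M=\int_0^T\max_{\alpha\in U}Ef(\xi_t,\alpha)\,dt,\qquad \Phi=\int_0^TE\max_{\alpha\in U}f(\xi_t,\alpha)\,dt .$$

*For $f=(2\alpha-1)\sin x_1$ we have $\Phi_M=0<\Phi$, and no optimal adapted control exists.*

*Proof.* The map $\theta(t,x)=\sigma(x,u(t,x))$ satisfies (2.2). Apply Theorem 2.2 b) with $S=\mathbf R^2$ to the function $\psi$ which recovers $\alpha$ from $\sigma(x,\alpha)$. This proves the first claim.

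Under every control $X$ has the law of $\xi$. This gives the formula for $\Phi_M$ and the upper bound for $\Phi$. The bound is approached, as the mesh tends to zero, by using on $[t_j,t_{j+1})$ a Borel maximizer of $f(X_{t_j},\cdot)$.

For the special $f$, an optimal control must equal $1_{\{\sin X^1_t>0\}}$ a.e. If it were adapted, $X$ would be a strong solution for a feedback depending on $x$. □

**REMARK 2.4.** With $U=\{0,1\}$, time as a state variable and prohibitively expensive interventions, the example belongs to the model of [BØ]. The maximizer in the HJB equation has a unique weak solution and is optimal in the weak sense. Yet no Markov control adapted to the Brownian filtration comes close to it. Since Theorem 2.2 is local, it also constrains the feedback part of a combined control when $S$ is a component of a time-independent continuation region.

**REMARK 2.5.** Taking $u=\sin^2x_1$ gives a uniformly elliptic equation with coefficients of Hölder order $\gamma$ and no strong solution. Condition (2.2) cannot be omitted: if $\theta$ depends only on $x_1$ and has Hölder order $1/2$, a strong solution exists by [YW]. Part b) fails for $\gamma=1$ by Itô's theorem. We do not claim that the bound $1+h$ is sharp.

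The proof of Theorem 2.2 runs as follows. Strong solvability keeps a certain two-point function close to $1$ on the diagonal, although its energy can be made arbitrarily small (Section 5). If a) or b) fails, the energy controls the diagonal values (Section 4). That control rests on the estimate which we prove next.

## 3. An estimate along a level set

For $(x,y)\in\mathbf R^2\times\mathbf R^2$ and a function $g$ on $\mathbf R^2$, put

$$z=y-x,\quad \delta g=g(x)-g(y),\quad \bar g=g(x)+g(y),\quad \mathcal T=\nabla_x+\nabla_y .$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Put

$$\Lambda=(1-\Delta_x)^{1/2}(1-\Delta_y)^{1/2},\qquad \|F\|_H=\|\Lambda^{1/2}F\|,\qquad \|F\|_{s,n}=\sum_{j\le n}s^{j/2}\|\nabla^jF\| .$$

Note that $\|F\|_H\le\|F\|_{H^1}$. Let $P_s=e^{s\Delta}$, with kernel $p_s$, so that $e^{s\mathcal T^2}F=\int p_s(\xi)F(x-\xi,y-\xi)\,d\xi$.

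Throughout this section $A\in L^2(\mathbf R^4)$ satisfies

$$|(A,\mathcal T\cdot J)|\le\|J\|_H\quad\text{whenever }\mathcal T\cdot J\in L^2. \tag{3.1}$$

**LEMMA 3.1.** *Let $s$ range over a compact subinterval of $(0,1]$, and let $g$ be Borel with $|g|\le1$. Then*

$$\Big|\Big(A,\mathcal T\cdot\!\int F_s\,ds\Big)\Big|^2\lesssim\int\|F_s\|_{s,2}^2\,ds, \tag{3.2}$$

$$\Big|\Big(A,\int\big[(P_sg)(x)F_s-g(x)e^{s\mathcal T^2}F_s\big]ds\Big)\Big|^2\lesssim\int s\|F_s\|_{s,2}^2\,ds . \tag{3.3}$$

*The same holds with $y$ in place of $x$.*

*Proof.* Cauchy–Schwarz on the Fourier side, with $\int_0^1(1+s|\xi|^2)^{-2}ds=\langle\xi\rangle^{-2}$, bounds $\|\int F_sds\|_{H^1}^2$ by the right side of (3.2).

The bracket in (3.3) equals $\mathcal T\cdot J_s$, where $J_s=\int_0^1J_{s,t}\,dt$ and

$$J_{s,t}=\int \xi\,p_s(\xi)\,g(x+t\xi)\,F_s\big(x-(1-t)\xi,\,y-(1-t)\xi\big)\,d\xi .$$

Clearly $\|J_{s,t}\|\lesssim s^{1/2}\|F_s\|$. An $x$-derivative falling on $g$ can be written as $t^{-1}\nabla_\xi$ and integrated by parts. Hence $\|\Lambda J_{s,t}\|\lesssim t^{-1}s^{-1/2}\|F_s\|_{s,2}$. Interpolating and integrating in $t$ gives $\|\Lambda^{3/4}J_s\|\lesssim s^{-1/4}\|F_s\|_{s,2}$. Since $\int_0^\infty(1+(s\Lambda)^{3/2})^{-1}ds=C\Lambda^{-1}$, Cauchy–Schwarz gives

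$$\Big\|\int J_s\,ds\Big\|_H^2\lesssim\int\big(\|J_s\|^2+s^{3/2}\|\Lambda^{3/4}J_s\|^2\big)ds,$$

and (3.3) follows. □

Fix $q\in[1,5/4]$, $\zeta\in C_c^\infty(\mathbf R^2\setminus\{0\})$ and a small $\kappa>0$. For sufficiently small $\varepsilon$ put

$$\lambda=\varepsilon^{-\kappa},\qquad \rho_0=\varepsilon^{1/(1+q)},\qquad s_0=\lambda^8\varepsilon^2 .$$

We write $F\preceq G$ if $F\lesssim\lambda^CG$ with an absolute exponent $C$, independent of $\kappa$. Let $e_\varepsilon$ be the probability density proportional to $e^{-\langle x/\varepsilon\rangle}$. The letter $\eta$ ranges over $2^j\rho_0$, $j\ge0$. For a Borel function $\ell$ with $|\ell|\le1$, define

$$\rho_s=P_s|\ell|+\rho_0,\qquad N_s=P_s\ell/\rho_s\qquad(s>0),$$

$$\mathcal N(\ell)=1+\|A\,\delta\ell\|^2+\sum_\eta\eta^{-2q}\varepsilon^2\big\|A\,1_{\{|\ell(x)|\le\eta,\ z/\varepsilon\in\operatorname{supp}\zeta\}}\big\|^2 .$$

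**PROPOSITION 3.2.** *Let $\nu$ be a compactly supported measure of mass $M$, carried by $\{|N_{s_0}|\le1-1/\lambda\}$, which gives mass at most $M_\varepsilon$ to every disc of radius $\varepsilon$. Then*

$$\big|\big(A,(\nu*e_\varepsilon)(x)\,\zeta(z/\varepsilon)\big)\big|\preceq\rho_0^{-1}\big(\mathcal N(\ell)MM_\varepsilon\big)^{1/2}. \tag{3.4}$$

*Proof.* We move the test function to smaller and smaller scales, keeping it where $\ell$ changes sign or is very small. We remove it gradually along the way, and show that the removed pieces are almost orthogonal. Below $0<s\le s_0$, and the index $s$ is often omitted. We write $F=O_*(G)$ if $|\nabla^jF|\preceq s^{-j/2}G$ for $0\le j\le3$.

**Step 1. Pointwise bounds.** Put $Y=(P_s\ell,\rho)$, $V=(N,\log\rho)$, $k_s(x)=s^{-1}\langle x/\sqrt s\rangle^{-4}$ and

$$a^2=1+k_s*|\nabla V_{s/2}|^2,\qquad \omega=s|\nabla^2V|^2+s|\nabla V|^4,\qquad w=(\rho_0/\rho)^2 .$$

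Then $\rho_0^2/4\le w\le1$, and $|\nabla V|$ is comparable to $|\nabla Y|/\rho$. Splitting the heat convolution at distance $\lambda\sqrt s$ and using $\rho\ge e^{-\lambda}$, we get $|\nabla V|\lesssim\lambda s^{-1/2}$.

Comparison of Gaussian kernels gives, for $r<s$,

$$\rho_r(x')\le (s/r)\exp\big(|x-x'|^2/(4(s-r))\big)\rho_s(x).$$

Use this when $|x-x'|\le\lambda\sqrt s$, and use $\rho_r(x')\le2\rho_s(x)/\rho_0$ otherwise. For $2\le s/r\preceq1$ and each fixed $j$ we obtain

$$|\nabla^jp_t(x-x')|\,\rho_r(x')\preceq s^{-1-j/2}\langle(x-x')/\sqrt s\rangle^{-6}\rho_s(x). \tag{3.5}$$

This holds for $t=s-r$, and also for $t=s+r$ if $r\le s/\lambda^2$.

Apply (3.5) to $\nabla Y_s=P_{s-r}\nabla Y_r$. The choice $r=s/2$ gives $|\nabla^{j+1}V|\preceq s^{-j/2}a$ for each fixed $j$. General $r$ gives $|\nabla V_s|^2\preceq k_s*|\nabla V_r|^2$. Since $k_s*k_s\lesssim k_s\preceq k_r$, we conclude that

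$$a\preceq s^{-1/2},\quad a=O_*(a),\quad w=O_*(w),\quad\omega=O_*(a^2),\quad a_s(x)\preceq\langle(x-x')/\sqrt s\rangle^2a_r(x'). \tag{3.6}$$

Next,

$$(\Delta-\partial_s)\log\rho=-|\nabla\log\rho|^2,\qquad(\Delta-\partial_s)N=-2\nabla N\cdot\nabla\log\rho . \tag{3.7}$$

Thus $|\nabla V|^2\le(\Delta-\partial_s)(N^2-5\log\rho)$. Integration against $k_s$ shows that $\int_0^sk_s*|\nabla V_r|^2dr\preceq1$. As $P_{s-r}k_r\lesssim k_s$, the function $\Gamma_s=\int_0^sP_{s-r}a_r^2\,dr$ satisfies

$$(\partial_s-\Delta)\Gamma=a^2,\qquad0\le\Gamma\preceq1,\qquad|\nabla\Gamma|\preceq s^{-1/2}. \tag{3.8}$$

For the last bound, split the integral at $r=s/2$.

**Step 2. The moving test function.** Put

$$\varphi=\lambda^2N^2-\tfrac12\log\rho,\qquad g=(\delta\nabla V/\bar a,\ \delta V),\qquad b=-2\mathcal T\bar\varphi,$$

$$K=|\delta\nabla\varphi|^2+\bar a^2|g|^2+\overline{w\omega}.$$

Then $g=O_*(1)$, $b=O_*(\bar a)$ and $K=O_*(\bar a^2)$. Let $\Theta_s$, $s\le s_0$, solve

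$$-\partial_s\Theta=\mathcal T^2\Theta-\mathcal T\cdot(b\Theta)-K\Theta,\qquad\Theta_{s_0}=(\nu*e_\varepsilon)(x)\,e^{-2\langle z/\varepsilon\rangle}. \tag{3.9}$$

For each fixed $z$ this is a Fokker–Planck equation with killing, in decreasing $s$. Its generator without the killing is $\mathcal G=-\partial_s+\mathcal T^2+b\cdot\mathcal T$. In particular $m_s(x)=\Theta_s(x,x)$ evolves with drift $-4\nabla\varphi$ and killing rate $2w\omega$.

Multiplying $\Theta$ by $e^{\bar\varphi}$ removes the drift. Let $\beta_r$, $r\ge s$, be a Brownian motion with generator $\Delta$ and $\beta_s=0$. The Feynman–Kac formula gives

$$\Theta_s(x,y)=E\Big[\Theta_{s_0}(x+\beta_{s_0},y+\beta_{s_0})\,Z(x)Z(y)\,e^{-\int_s^{s_0}(\bar a^2|g|^2)_r(x+\beta_r,\,y+\beta_r)dr}\Big],$$

$$\log Z(x)=\varphi_{s_0}(x+\beta_{s_0})-\varphi_s(x)+\int_s^{s_0}\big(\Delta\varphi-\partial_r\varphi-2|\nabla\varphi|^2-w\omega\big)_r(x+\beta_r)\,dr .$$

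For $j\ge1$ the $j$-th derivatives of both integrands are $\preceq r^{-1-j/2}$. Differentiating the formula, and separately applying Cauchy–Schwarz to it, we get

$$\Theta=O_*(\Theta),\qquad0\le\Theta_s(x,y)\lesssim e^{-|z|/\varepsilon}\sqrt{m_s(x)m_s(y)} . \tag{3.10}$$

For $s$ bounded away from zero $\Theta$ decays exponentially. This justifies the integrations by parts below.

Test the equation for $m$ against $\exp(-\langle(\cdot-x)/(\lambda^C\varepsilon)\rangle)$, with $C$ large. Since $\int_0^{s_0}\|b\|_\infty ds\preceq\varepsilon$, Gronwall's inequality gives

$$\int e^{-|y-x|/\varepsilon}m_s(y)\,dy\preceq M_\varepsilon . \tag{3.11}$$

**Step 3. Comparison of $a^2$ and $\omega$.** Let $\tilde w$ be $1$ or $w$. Put $\Psi_1=-s|\nabla V|^2\tilde w$ and $\Psi_2=(1+\sup\Gamma-\Gamma)^2\tilde w$. For an arbitrary drift $b$, (3.7) and (3.8) give

$$\tilde w|\nabla V|^2\le\mathcal G\Psi_1+\lambda^C\tilde w(\omega+|b|\sqrt\omega),\qquad \tilde wa^2\le\mathcal G\Psi_2+\lambda^C\tilde w(|\nabla V|^2+|b|^2).$$

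In the second inequality the terms containing $\nabla\Gamma$ have been absorbed by $2\tilde w|\nabla\Gamma|^2$.

In our case $|b|\lesssim\lambda^2\overline{|\nabla V|}$. By Young's inequality, $\Psi=\Psi_2+\lambda^{C'}\Psi_1$ with $C'$ large satisfies

$$wa^2\le\mathcal G\Psi+\lambda^Cw\omega\quad(\tilde w=w,\ z=0),\qquad \bar a^2\le2\mathcal G\bar\Psi+\lambda^C\bar\omega\quad(\tilde w=1). \tag{3.12}$$

In both cases $|\Psi|+\sqrt s|\nabla\Psi|\preceq1$.

The total killed mass $2\iint mw\omega\,dx\,ds$ is at most $M$. Integrating the first inequality against $m$ therefore gives $\iint mwa^2\preceq M$. Put $n_s=\|\Theta_s\,\overline{a\sqrt w}\|$ and $\Sigma^2=MM_\varepsilon$. By (3.10) and (3.11),

$$\|\Theta_s\|^2+\int_0^{s_0}n_r^2\,dr\preceq\Sigma^2,\qquad\int_0^{s_0}\|\bar a\Theta\|^2ds\preceq\frac{\Sigma^2}{\rho_0^2},\qquad\iint ma^2\preceq \frac M{\rho_0^2}. \tag{3.13}$$

**Step 4. Almost orthogonality.** From now on integrals in $s$ start at some $s_1>0$, and all bounds are uniform in $s_1$. For $L\ge1$ put $\chi_L=(1+L^2|g|^2)^{-1}$. If $F\ge0$ is integrable and $|\nabla F|\preceq s^{-1/2}F$, then

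$$\iint F\chi_L\bar\omega\,dx\,dy\preceq L^{-1}\iint F\bar a^2\,dx\,dy . \tag{3.14}$$

Indeed, $\bar\omega\preceq\bar a^2(s|\nabla g|^2+|g|^2)$, where $\nabla$ is the gradient in $\mathbf R^4$, and $\chi_L|g|^2\le L^{-2}$. For each component $g_i$,

$$s\iint\frac{F\bar a^2|\nabla g_i|^2}{1+L^2g_i^2}=-\frac sL\iint\arctan(Lg_i)\operatorname{div}(F\bar a^2\nabla g_i)\preceq\frac1L\iint F\bar a^2 .$$

Fix $s$, let $r=s/\lambda^{C_1}$, and put $\Xi=e^{(s+r)\mathcal T^2}[\Theta_s(wa^2)_s(x)]$. Then $\Xi=O_*(\Xi)$, with exponents independent of $C_1$. For $t\le r$ we have $|\mathcal T^2\Xi|+|b_t||\mathcal T\Xi|\preceq(st)^{-1/2}\Xi$. Choose $C_1\ge2$ so large that the resulting factor has integral at most $1$ over $(0,r)$. Testing (3.9) against $\Xi$ gives

$$\sup_{t\le r}(\Xi,\Theta_t)+\int^r(\Xi,K\Theta_t)\,dt\lesssim(\Xi,\Theta_r).$$

Put $I=\int^r(\Xi,\bar a^2\Theta_t)\,dt$. Testing against $\Xi\bar\Psi$ and using (3.12), we get

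$$I\preceq(\Xi,\Theta_r)+\int^r(\Xi,\bar\omega\Theta_t)\,dt .$$

Since $\bar\omega(1-\chi_L)\preceq L^2K$, (3.14) yields $I\preceq L^2(\Xi,\Theta_r)+I/L$. Taking $L$ to be a large power of $\lambda$, we obtain

$$I\preceq(\Xi,\Theta_r)\preceq n_sn_r . \tag{3.15}$$

The last step uses Cauchy–Schwarz and the following consequence of (3.5) and (3.6):

$$p_{s+r}(x-x')(a\sqrt w)_s(x)\preceq k_s(x-x')(a\sqrt w)_r(x').$$

We claim that for every $\eta$ and every $L\ge1$

$$\Big\|\int e^{s\mathcal T^2}\big[\Theta\,a(x)^21_{\{\rho(x)\le\eta\}}\big]ds\Big\|\preceq\frac{\eta}{\rho_0}\Sigma, \tag{3.16}$$

$$\Big\|\int e^{s\mathcal T^2}\big[\Theta\,\omega(x)\chi_L1_{\{\rho(x)\le\eta\}}\big]ds\Big\|\preceq\frac{\eta}{\rho_0\sqrt L}\Sigma . \tag{3.17}$$

Let $F_s$ be either bracket. The squared norm is $2\iint_{t<s}(e^{(s+t)\mathcal T^2}F_s,F_t)\,dt\,ds$.

For $t\le r$ we have $e^{(s+t)\mathcal T^2}F_s\preceq(\eta/\rho_0)^2\Xi$. By (3.15) and (3.13), this range contributes $\preceq(\eta/\rho_0)^2\Sigma^2$. For $r<t<s$ use $\|F_s\|^2\preceq(\eta/\rho_0)^2n_s^2/s$ and Cauchy–Schwarz, with the same result.

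In the case of (3.17), inequality (3.14) supplies an extra factor $L^{-1}$ in both ranges. Take $F=\Xi\Theta_t$ in the first range and $F=\Theta^2(wa^2)(x)$ in the second. This proves the claim, and the same proof works with $y$ in place of $x$.

**Step 5. The decomposition.** Let $\mathcal R=\mathcal N(\ell)^{1/2}\Sigma/\rho_0$ be the right side of (3.4). We first show that

$$\Big|\Big(A,\int\bar a\,g\cdot F_s\,ds\Big)\Big|\preceq\mathcal R\quad\text{if }F_s=O_*(\bar a\Theta). \tag{3.18}$$

We have the identities

$$\delta N=\frac{2\,\delta P_s\ell-\bar N\,\delta\rho}{\bar\rho},\qquad \delta\log\rho=\frac{\delta\rho}{\bar\rho}\,(\delta\log\rho)\coth\big(\tfrac12\delta\log\rho\big).$$

Applying $\mathcal T$ to them as well, we see that the integrand in (3.18) has the form

$$\delta\nabla Y\cdot F'+\delta Y\cdot F'',\qquad F'=O_*(\bar a\Theta/\bar\rho),\quad F''=O_*(\bar a^2\Theta/\bar\rho).$$

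By (3.13), $\int(\|F'\|_{s,3}^2+s\|F''\|_{s,2}^2)\,ds\preceq\Sigma^2/\rho_0^2$.

Write $\delta\nabla Y\cdot F'=\mathcal T\cdot(\delta Y\,F')-\delta Y\,\mathcal T\cdot F'$ and apply Lemma 3.1 to $\ell$ and $|\ell|$. Since $|\delta|\ell||\le|\delta\ell|$, the left side of (3.18) is

$$\preceq\mathcal R+\|A\,\delta\ell\|\,\Big\|\int e^{s\mathcal T^2}(F''-\mathcal T\cdot F')\,ds\Big\| .$$

By Plancherel, $\|\int e^{s\mathcal T^2}\mathcal T\cdot F'ds\|^2\le\int\|F'\|^2ds$. For $F''$ use $\bar a^2/\bar\rho\lesssim\overline{a^2/\rho}$, the bound $1/\rho\lesssim\sum_{\eta\le4}\eta^{-1}1_{\{\rho\le\eta\}}$, and (3.16). This proves (3.18).

Put $\tilde\zeta=\zeta(z/\varepsilon)e^{2\langle z/\varepsilon\rangle}$. It is $O_*(1)$ and commutes with $\mathcal T$. By (3.9), the test function in (3.4) equals

$$-\mathcal T\cdot\!\int\tilde\zeta(\mathcal T\Theta-b\Theta)\,ds+\int\tilde\zeta\big(|\delta\nabla\varphi|^2+\bar a^2|g|^2\big)\Theta\,ds+\int\tilde\zeta\,\overline{w\omega}\,\Theta\,ds+\tilde\zeta\Theta_{s_1}.$$

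We pair the four terms with $A$.

*First term.* For $j\le2$, the energy inequality for (3.9) reads

$$-\frac d{ds}\big(s^j\|\nabla^j\Theta\|^2\big)+s^j\|\mathcal T\nabla^j\Theta\|^2\preceq\|\bar a\Theta\|^2 .$$

By (3.13) and (3.2), this term contributes $\preceq\mathcal R$.

*Second term.* Since $\delta\nabla\varphi=\bar a\,g\cdot O_*(1)$, this term is covered by (3.18).

*Third term.* It suffices to treat $\tilde\zeta(w\omega)(x)\Theta$. A smooth partition of unity in $\log\rho(x)$ splits it into $O(\log(1/\varepsilon))$ pieces $F^\eta$, supported where $\eta/4\le\rho(x)\le\eta$. Take $L=(\eta/\rho_0)^{1/2}$, so that $w$ is comparable to $L^{-4}$ there. Since $1-\chi_L=g\cdot O_*(L^4)$, the part $(1-\chi_L)F^\eta$ is covered by (3.18).

Let $E=\{|\ell|\le2\eta\}$. By Chebyshev's inequality, $P_s1_E(x)\ge1/2$ on the support of $F^\eta$. Hence $\chi_LF^\eta=(P_s1_E)(x)\tilde F$ with $\tilde F=O_*(\bar a^2\Theta)$. By (3.3) we may replace this by $1_E(x)e^{s\mathcal T^2}\tilde F$, with error $\preceq\mathcal R$. The definition of $\mathcal N$ and (3.17) bound the remaining pairing, up to a power of $\lambda$, by

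$$\frac{\mathcal N^{1/2}\eta^q}{\varepsilon}\cdot L^{-4}\cdot\frac{\eta\,\Sigma}{\rho_0\sqrt L}=\frac{\mathcal N^{1/2}\Sigma}{\varepsilon}\,\eta^q\Big(\frac{\rho_0}\eta\Big)^{5/4}\le\frac{\mathcal N^{1/2}\Sigma\,\rho_0^q}\varepsilon=\mathcal R .$$

*Fourth term.* On $z=0$, (3.7) gives

$$\mathcal Ge^{\lambda^2N^2}=2\lambda^2(1-6\lambda^2N^2)e^{\lambda^2N^2}|\nabla N|^2\lesssim\lambda^2|\nabla N|^2 .$$

Within distance $\lambda\varepsilon$ of the support of $\nu$ we have $|N_{s_0}|\le1-1/(2\lambda)$. The rest of the plane carries mass $\lesssim Me^{-\lambda/2}$ under $m_{s_0}$. Together with (3.13), this gives $\int m_se^{\lambda^2N^2}\lesssim Me^{\lambda^2-\lambda/2}$. So $m_s$ gives mass $\lesssim Me^{-\lambda/4}$ to $\{|N_s|>1-1/(8\lambda)\}$.

For fixed $\varepsilon$ the family $(m_s)$ is tight, as one sees by testing against $\langle x\rangle$. It is uniformly integrable, because

$$-\frac d{ds}\int(1+m)\log(1+m)\le\frac14\int m|b|^2$$

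and the right side is integrable in $s$ by (3.13). Moreover $N_s\to\ell/(|\ell|+\rho_0)$ a.e. as $s\to0$. Therefore

$$\limsup_{s_1\to0}\int_{\{|\ell|>8\lambda\rho_0\}}m_{s_1}\lesssim Me^{-\lambda/4}.$$

By (3.10) and (3.11), the part of the fourth term with $|\ell(x)|>8\lambda\rho_0$ contributes $\preceq\varepsilon^{-1}e^{-\lambda/8}\mathcal N^{1/2}\Sigma\preceq\mathcal R$ for small $s_1$. The other part contributes $\preceq\varepsilon^{-1}\rho_0^q\mathcal N^{1/2}\Sigma=\mathcal R$. □

## 4. A trace inequality on the diagonal

In this section time is frozen and $\theta=\theta(x)$ satisfies (2.2). The letter $t$ denotes a level. Put $Q=\nabla_x\cdot\nabla_y$. A probability measure has *linear growth* if discs of radius $r$ have mass $\lesssim r$.

We use the following theorem of Lahti [L, Theorem 1.1]. There is $\beta_0>0$ with this property. Let $E\subset\mathbf R^2$ be measurable, let $D$ be a disc, and let $\partial_0E$ be the set of points where $E$ and its complement both have lower density at least $\beta_0$. If $\mathcal H^1(D\cap\partial_0E)<\infty$, then $E$ has finite perimeter in $D$. By De Giorgi's structure theorem and the relative isoperimetric inequality, it follows that

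$$0<|E\cap D|<|D|\quad\Longrightarrow\quad\mathcal H^1(D\cap\partial_0E)>0. \tag{4.1}$$

We also need an elementary fact. Let $\mu_1,\mu_2$ have linear growth and Wasserstein distance $W_1(\mu_1,\mu_2)\lesssim R\le1$. Then $F=\nabla\Delta^{-1}(\mu_1-\mu_2)$ satisfies

$$\|F\|\lesssim R^{1/8}. \tag{4.2}$$

For $|\xi|\le R^{-1/2}$ use $|\hat\mu_1-\hat\mu_2|\lesssim R|\xi|$. For larger $|\xi|$ use the Riesz energy bound $\int|\hat\mu_i|^2|\xi|^{-3/2}d\xi\lesssim1$.

If moreover both measures have densities $\lesssim1/\varepsilon$, with $\varepsilon\le R$, then $\|\nabla F\|\lesssim\varepsilon^{-1/2}$. Thus (3.1), applied to $J=F(x)\zeta(z/\varepsilon)$, gives for any $\zeta\in C_c^\infty(\mathbf R^2)$

$$|(A,(\mu_1-\mu_2)(x)\,\zeta(z/\varepsilon))|\lesssim R^{1/8}. \tag{4.3}$$

**PROPOSITION 4.1.** *Suppose that conclusion a) or b) of Theorem 2.2 fails for $\theta$ on a disc $D$. Then there are a probability measure $\mu$ of linear growth on $D$ and a constant $C$ such that*

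$$\Big|\int G(x,x)\,d\mu\Big|\le C\big(\|G\|_H+\|\mathcal TG\|_H+\|\delta\theta\,QG\|\big) \tag{4.4}$$

*for all bounded continuous $G$ with $QG\in L^2$.*

*Proof.* We may assume that the sum on the right is at most $1$. Then $A=QG$ satisfies (3.1). The constants below do not depend on $G$. We first find $\mu$ and $c>0$ such that, for every $\zeta\in C_c^\infty(\mathbf R^2\setminus\{0\})$ and all small $\varepsilon$,

$$|(A,(\mu*e_\varepsilon)(x)\,\zeta(z/\varepsilon))|\lesssim\varepsilon^c. \tag{4.5}$$

**Level functions.** Suppose that $v:\mathbf R^2\to[0,1]$ satisfies $|\delta v|^{p+1/2}\lesssim|\delta\theta|$, where $2/5\le p\le1/2$. Put $q=1/(2p)$ and

$$\ell^t=(v-t)\,(|v-t|+\varepsilon^2)^{p-1},\qquad0\le t\le1 .$$

This is a regularized form of the Mandelbrot–Van Ness kernel [MV].

Separating the levels within $2|\delta v|$ of $v(x)$ from the others, we get

$$\int_0^1|\delta\ell^t|^2dt\lesssim|\delta v|^{2p+1}\log(1/\varepsilon).$$

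For each $x$, the set of $t$ with $|\ell^t(x)|\le\eta$ has length $\lesssim\min(\eta^{2q},1)$. By (2.2), $\varepsilon\|A1_{\{z/\varepsilon\in\operatorname{supp}\zeta\}}\|\lesssim1$. Hence

$$\int_0^1\mathcal N(\ell^t)\,dt\lesssim\log(1/\varepsilon). \tag{4.6}$$

**If a) fails.** Frostman's lemma gives $d>1+h$ and a compactly supported probability measure $\mu$ with disc masses $\lesssim r^d$. We can choose it so that, on its support, the inequality of Definition 2.1 holds for all $r$ below a common threshold.

Take $p=1/2$ and fix $\varepsilon$. At each point $x$ of the support, one of the functions $v=(1+\theta_i)/2$ satisfies $\inf_tP_{s_0}|v-t|^{1/2}(x)\gtrsim\varepsilon^{h/2}$. Splitting $\mu$ into $k$ parts, we may fix $i$. Then $P_{s_0}|\ell^t|(x)+\rho_0\gtrsim\varepsilon^{h/2}$ for all $t$.

The function $t\mapsto P_{s_0}\ell^t(x)$ has Hölder order $1/2$ and a unique zero in $[0,1]$. Hence $|N_{s_0}(x)|\le1/2$ for all $t$ in an interval $I_x\subset[0,1]$ around this zero, with $|I_x|\gtrsim\varepsilon^h$.

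Write $\mu=\int_0^1\nu^t\,dt$, where $\nu^t(dx)=1_{I_x}(t)|I_x|^{-1}\mu(dx)$. Proposition 3.2 applies to $\ell^t$ and $\nu^t$ with $M_\varepsilon\lesssim\varepsilon^{d-h}$, and the masses of the $\nu^t$ have integral at most $1$. By Cauchy–Schwarz and (4.6), the left side of (4.5) is $\preceq\varepsilon^{(d-h-1)/2}$. Choosing $\kappa$ small proves (4.5).

**If b) fails.** Since $\psi$ is bounded, we may assume that $\gamma\ge9/10$ and that $v=\psi(\theta)$ has values in $[0,1]$. Take $p=\gamma-1/2$, so that $q>1$.

For dyadic $R$ consider the $O(R^{-2})$ discs $O$ of radius $2R$ which are centred on $R\mathbf Z^2$ and meet $D$. Let $I_O$ be the interval of levels $t$ for which $O\cap\{v>t\}$ and $O\cap\{v\le t\}$ both have area at least $\beta_0R^2$. The intervals $I_O$ shorter than $R^3$ have total length $O(R)$. By Borel–Cantelli, almost every level lies in such an interval for only finitely many $R$.

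Choose such a level for which (4.1) applies to $\{v>t\}$. Pass to a compact subset of $D\cap\partial_0\{v>t\}$ of positive length on which the density bounds, with $\beta_0/2$, hold below a common radius. Frostman's lemma gives a measure $\mu$ of linear growth on this set. For all small dyadic $R$, its support is covered by discs $O$ with $|I_O|\ge R^3$.

Take $R$ comparable to $\lambda^{-1/2}$, and fix such a disc $O$. By (4.6) there is $t$ in the middle third of $I_O$ with $\mathcal N(\ell^t)\preceq1$. The positive and negative parts of $\ell^t$ are each $\gtrsim R^{3/2}$ on a subset of $O$ of area $\gtrsim R^2$. Since $\sqrt{s_0}\ll R$, the same holds in $2O$ after applying $P_{s_0}$. Consequently the sets

$$E_+=2O\cap\{N_{s_0}\ge-1+1/\lambda\},\qquad E_-=2O\cap\{N_{s_0}\le1-1/\lambda\}$$

have area $\gtrsim R^2$. Every segment joining them contains a point with $|N_{s_0}|\le1-1/\lambda$.

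By averaging, $|E_+\cap(E_--\xi)|\gtrsim R^2$ for some $\xi\ne0$. So there are $\gtrsim R/\varepsilon$ such segments on $\varepsilon$-separated lines parallel to $\xi$. Choose one such point on each segment, and let $\nu_O$ be the uniform probability measure on these points. Its disc masses are $\lesssim r/R$ for $r\ge\varepsilon$. By Proposition 3.2,

$$|(A,(\nu_O*e_\varepsilon)\,\zeta(z/\varepsilon))|\preceq\varepsilon^{1/2-1/(1+q)} .$$

Partition $\mu$ among the discs $O$, and replace each part by $\nu_O$ times its mass, which is $\lesssim R$. The resulting measure $\nu$ obeys the same estimate. Furthermore $\nu*e_\varepsilon$ has linear growth and lies within Wasserstein distance $O(R)$ of $\mu*e_\varepsilon$. For small $\kappa$, (4.3) now gives (4.5).

**Summation over scales.** Let $\phi$ be a smooth radial probability density supported in an annulus. There is a radial $\zeta_0\in C_c^\infty$, constant near $0$, with $-\Delta\zeta_0=4\phi(2\,\cdot)-\phi$. With $\varepsilon=2^{-j}$ put

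$$\mu_j=(\mu*e_\varepsilon)(x),\quad\phi_j=\varepsilon^{-2}\phi(z/\varepsilon),\quad\zeta_j=\zeta_0(z/\varepsilon),\quad F_j=\nabla\Delta^{-1}(\mu_{j+1}-\mu_j).$$

The numbers $\alpha_j=(A,\mu_j\zeta_j)$ tend to zero, because $A\in L^2$ and $\|\mu_j\zeta_j\|\lesssim\varepsilon^{1/2}$. By (4.5), applied to $\zeta_0-\zeta_0(2\,\cdot)$, and by (4.3), we have $|\alpha_j-\alpha_{j+1}|\lesssim\varepsilon^c$ after decreasing $c$. Thus $|\alpha_j|\lesssim\varepsilon^c$. Next,

$$\mu_{j+1}\phi_{j+1}-\mu_j\phi_j=Q(\mu_j\zeta_j)+\mathcal T\cdot(F_j\phi_{j+1}-\mu_j\nabla\zeta_j).$$

Both terms under $\mathcal T$ have the form $F(x)f(z)$, with $\|F\|\lesssim\varepsilon^{1/8}$ and $|\hat f(\xi)|^2\lesssim(\varepsilon\langle\xi\rangle)^{-1/8}$. For such a product,

$$\|\Lambda^{-1/2}(Ff)\|^2\lesssim\|F\|^2\sup_{\xi'}\int\frac{|\hat f(\xi)|^2\,d\xi}{\langle\xi\rangle\langle\xi'-\xi\rangle}\lesssim\varepsilon^{1/8}.$$

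As $\|\mathcal TG\|_H\le1$, the increments of $(G,\mu_j\phi_j)$ are summable from some fixed index on, uniformly in $G$. At that index the pairing is $\lesssim\|G\|$. Its limit is $\int G(x,x)\,d\mu$. □

## 5. Proof of the regularity theorem

Fix $t_*>0$, an integer $n$ and a disc $D$ with $\overline{4D}\subset S$. Let $\mathcal B$ be the set of $t\in[t_*,T]$ for which the conclusion of Proposition 4.1 holds for $\theta(t,\cdot)$ on $D$, with $C$ and the growth constant at most $n$.

Since $S$ is connected, a failure of a) or b) on $S$ implies a failure on some small rational disc. Thus every positive time of failure belongs to one of countably many sets $\mathcal B$. It suffices to show that $\mathcal B$ is null. Fix $[t_0,t_1]\subset[t_*,T]$, of length $d$.

**The two-point function.** Let $\chi\in C_c^\infty(\mathbf R^2;[0,1])$ equal $1$ on $4D$. Let $j$ have Fourier transform proportional to $\langle\xi\rangle^{-2}1_{\{|\xi|\le R\}}$, with $j(0)=1$. The kernel $G_*=\chi(x)\chi(y)j(z)$ is positive definite. So $G_*(x,y)=\Pi(x)\cdot\Pi(y)$ for a continuous Hilbert space valued map $\Pi$ with $|\Pi|=\chi$. Also

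$$\|G_*\|_H^2\lesssim\|j\|_{H^1}^2\lesssim1/\log R .$$

Let $\vartheta$ be a space-time mollification of $\varrho\theta$, where $1/2\le\varrho<1$. With a further planar Brownian motion $B^0$, consider the smooth equation

$$dX=dW+\sum_i\vartheta_i(t,X)\,dB^i+\sqrt{1-|\vartheta(t,X)|^2}\,dB^0. \tag{5.1}$$

Start two solutions $X,X'$ from $x,y$ at time $t$, with the same $W,B$ and independent copies of $B^0$. Put $G(t,x,y)=EG_*(X_{t_1},X'_{t_1})$. This function is smooth, rapidly decreasing and positive definite, and

$$\partial_tG+\mathcal T^2G-\mathcal D\,QG=0,\qquad\mathcal D=1-\vartheta(t,x)\cdot\vartheta(t,y). \tag{5.2}$$

Here $\max(1-\varrho^2,\tfrac12|\delta\vartheta|^2)\le\mathcal D\le2$.

**The energy is small.** We use an estimate of Cordes type. The symbol $\langle\xi\rangle\langle\xi'\rangle+\xi\cdot\xi'$ of $\Lambda-Q$ is nonnegative. It is bounded both by $2\langle\xi\rangle\langle\xi'\rangle$ and by $1+|\xi+\xi'|^2/2$. Hence $\|(\Lambda-Q)G\|^2\le\|\mathcal TG\|_H^2+2\|G\|_H^2$. By Young's inequality,

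$$(\mathcal DQG,\Lambda G)\ge\tfrac14\|\sqrt{\mathcal D}\,QG\|^2-\tfrac23\|\mathcal TG\|_H^2-\tfrac43\|G\|_H^2 .$$

Pair (5.2) with $\Lambda G$ and apply Gronwall's inequality. Uniformly in $\vartheta$, we get

$$\int_{t_0}^{t_1}\big(\|G\|_H^2+\|\mathcal TG\|_H^2+\|\sqrt{\mathcal D}\,QG\|^2\big)dt\lesssim1/\log R . \tag{5.3}$$

**The diagonal values are close to one.** Put $g(t,x)=1-G(t,x,x)\in[0,1]$. Let $X$ now be the given strong solution. Define $e_t=\theta(t,X_t)$ up to time $\tau$, and let $e_t$ be a fixed unit vector afterwards. Extend $X$ by $dX=dW+e\cdot dB$. Then $X$ is an $\mathcal F_t$-adapted Brownian motion. Hence $\Pi(X_{t_1})=\tilde\Pi(W,B)$ for a Borel functional $\tilde\Pi$ of the paths on $[0,t_1]$, with $|\tilde\Pi|\le1$.

Adjoin $B^0$ to the filtration. Choose measurably an orthogonal matrix $\mathcal O_t$ taking $(e_t,0)$ to $(\vartheta,\sqrt{1-|\vartheta|^2})(t,X_t)$, with $\|\mathcal O_t-I\|$ at most the distance between these two vectors. Put $(\hat B,\hat B^0)=\int\mathcal O\,d(B,B^0)$. The same process $X$ solves (5.1), driven by the Brownian motion $(W,\hat B,\hat B^0)$.

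As $\vartheta\to\theta$ in $L^2_{\rm loc}$, we have $\hat B\to B$ uniformly on $[0,t_1]$ in probability on $\{\tau>t_1\}$. All the pairs $(W,\hat B)$ have the same law. By Lusin's theorem, $\tilde\Pi(W,\hat B)\to\Pi(X_{t_1})$ in $L^2$ on that event.

Let $\Omega_t=\{\tau>t,\ X_t\in3D\}$. Conditional expectation given $\mathcal F_t\vee\sigma(W,\hat B)$ is the best $L^2$ approximation. So the Markov property of (5.1) gives

$$E[g(t,X_t);\Omega_t]\le E\big[1-\chi(X_{t_1})^2+|\Pi(X_{t_1})-\tilde\Pi(W,\hat B)|^2;\ \Omega_t\big].$$

In the limit only paths which leave $4D$ during $[t,t_1]$ contribute. They have probability $\lesssim e^{-c/d}$. The density of Brownian motion killed on leaving $S$ is bounded below on $[t_*,T]\times3D$. Therefore, for each $t\in[t_0,t_1]$,

$$\limsup_{\vartheta\to\theta}\int_{3D}g(t,x)\,dx\lesssim e^{-c/d}.$$

Positive definiteness gives $QG\ge0$ on the diagonal. By (5.2), $(\partial_t+\Delta)g\le0$, and hence $(\partial_t+\Delta)(2g-g^2)\le-2|\nabla g|^2$. Integrating against a cutoff supported in $3D$, we obtain

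$$\limsup_{\vartheta\to\theta}\int_{t_0}^{t_1}\|g(t)\|_{H^1(2D)}^2\,dt\lesssim e^{-c/d}. \tag{5.4}$$

The constants do not depend on $R$, $t_0$ or $t_1$.

**Conclusion.** Fix $R$, then take $\varrho$ close to $1$, and remove the mollification. Equation (5.2) is uniformly parabolic for fixed $\varrho$. By the interior Hölder estimate of Krylov and Safonov [KS], a subsequence converges locally uniformly to a continuous function, still called $G$.

Since $\mathcal D\ge1-\varrho^2$, the functions $QG$ converge weakly in $L^2$. Thus (5.3) holds for the limit, with $|\delta\theta|$ in place of $\sqrt{\mathcal D}$. The bound (5.4) holds for the limit if $\varrho$ is close enough to $1$.

A measure of linear growth on $D$ is a bounded functional on $H^1(2D)$. For almost every $t\in\mathcal B\cap[t_0,t_1]$, (4.4) therefore gives

$$1=\int\big(G(t,x,x)+g(t,x)\big)\,d\mu\lesssim\|G\|_H+\|\mathcal TG\|_H+\|\delta\theta\,QG\|+\|g\|_{H^1(2D)},$$

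with a constant depending only on $n$ and $D$. By Chebyshev's inequality, $\mathcal B\cap[t_0,t_1]$ has outer measure $\lesssim1/\log R+e^{-c/d}$. Let $R\to\infty$, sum over $O(1/d)$ intervals, and let $d\to0$. Then $\mathcal B$ is null. □
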